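# The Leanest Transformers That Execute Lloyd's Algorithm Have One Extra Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer can run Lloyd's algorithm for $k$-means on points in $\mathbb R^d$ within its forward pass. The smallest embedding size known to suffice is $d+\lceil\log_2k\rceil$. We show that the optimal size is exactly $d+1$, for every $d\ge1$ and $k\ge2$. First, we give a single transformer of size $d+1$ that executes the algorithm for every $k$ and every number of points, even when clusters become empty. Next, we prove that size $d$ is impossible. With one layer per iteration, it fails on a set of inputs of positive measure. If points may repeat, it fails at every fixed depth, with any number of heads, any temperatures, and feed-forward blocks of any size. Finally, we show that the obstruction concerns exactness only: one softmax layer of size $d$ approximates a Lloyd iteration arbitrarily well on bounded inputs with a margin.

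## 1 Transformers Need Little Room to Cluster In-Context

Given points $x_1,\dots,x_n\in\mathbb R^d$, the $k$-means problem asks for centers that solve

$$\min_{c_1,\dots,c_k\in\mathbb R^d}\ \sum_{i=1}^n\min_{1\le j\le k}\|x_i-c_j\|^2 .$$

The standard heuristic, due to Lloyd (1982), alternates between assigning each point to its nearest center and moving each center to the mean of its points.

Both steps can be carried out by attention. Clarkson et al. (2026) built a transformer of embedding size $d+k$ in which each layer is exactly one Lloyd iteration. The $k$ extra coordinates hold a one-hot cluster label. Park et al. (2026, Theorem 2.1) wrote the label in binary and reduced the size to $d+\lceil\log_2k\rceil$. Both papers report that trained models with no extra coordinates fall short of Lloyd's algorithm, and Park et al. (2026, Appendix A) ask whether such coordinates are necessary. We settle this question at the level of expressivity.

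**Contributions.**

- Embedding size $d+1$ suffices, with weights and labels that do not depend on $k$ or $n$ (Theorem 2.1). We also remove the assumption that no cluster becomes empty, so the simulation is exact on almost every input.
- Embedding size $d+1$ is necessary. We prove this for the architecture of Park et al. on generic inputs (Theorem 3.1), and for a much larger class of transformers of arbitrary depth on inputs with repeated points (Theorem 3.2). Neither bound limits the precision or the size of the weights. These lower bounds are our main technical contribution.
- Embedding size $d$ suffices to approximate an iteration, at any finite temperature and with no token embedding (Theorem 4.1).

**Notation.** We write $[m]=\{1,\dots,m\}$, and $D$ for the embedding size. The mean of $z_i$ over $i\in T$ is $\operatorname{avg}_Tz$. Norms are Euclidean, *analytic* means real-analytic, and balls are open.

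## 2 Expressing Lloyd's Algorithm with One Extra Dimension

A *task* $(X,C)$ consists of points $X=[x_1,\dots,x_n]$, which may repeat, and distinct centers $C=[c_1,\dots,c_k]$. Let $\mathcal C^{(0)}=\{c_1,\dots,c_k\}$. An iteration assigns every point to the nearest element of $\mathcal C^{(t)}$, and $\mathcal C^{(t+1)}$ is the set of means of the nonempty clusters. A center that receives no point is thus discarded, which is a standard convention (Vattani, 2011).

A task is *tie-free* if every point has a unique nearest center in every iteration. On other tasks the algorithm is not specified without a tie-breaking rule. Almost every task is tie-free (Appendix B). Empty clusters, in contrast, occur on open sets of tasks, for instance when one center is far from all the points.

The next two definitions are the architecture of Park et al. (2026), unchanged.

**Definition 2.1 (Attention).** Head $\mu$ has matrices $Q_\mu,K_\mu,V_\mu\in\mathbb R^{D\times D}$. On a query $z$ and keys $Z'=[z'_1,\dots,z'_m]$ it returns

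$$\mathcal A_\mu(z,Z')=\sum_{i=1}^m a_iV_\mu z'_i,\qquad a_i\propto\exp\Big(-\frac{\gamma}{\sqrt D}\|Q_\mu z-K_\mu z'_i\|^2\Big),\qquad\sum_ia_i=1 .$$

For $\gamma=\infty$, the weights are uniform on the indices that minimize the distance. A matrix of queries is processed column by column.

**Definition 2.2 (Per-layer updates).** All layers share the parameters $\Theta=\{(Q_\mu,K_\mu,V_\mu)\}_{\mu=1}^4$. A layer updates the point tokens and then the center tokens:

$$\begin{aligned}
\bar X^{(t+1)}&=\bar X^{(t)}+\mathcal A_1(\bar X^{(t)},\bar C^{(t)})+\mathcal A_2(\bar X^{(t)},\bar X^{(t)}),\\
\bar C^{(t+1)}&=\bar C^{(t)}+\mathcal A_3(\bar C^{(t)},\bar X^{(t+1)})+\mathcal A_4(\bar C^{(t)},\bar C^{(t)}).
\end{aligned}$$

We store the cluster label in one coordinate.

**Definition 2.3 (Token embeddings).** Let $D=d+1$. Embed $x_i$ as $(x_i,0)$ and $c_j$ as $(c_j,\ell_j)$, where

$$\ell_j=j+\frac1{5j}.$$

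**Theorem 2.1.** *For every $d$ there are parameters $\Theta$, all diagonal with entries in $\{0,\pm1\}$, such that the following holds for $\gamma=\infty$ and the embedding of Definition 2.3. For all $n$ and $k$, every tie-free task and every $t\ge1$, the set of columns of the first $d$ rows of $\bar C^{(t)}$ equals $\mathcal C^{(t)}$. If no center has been discarded, column $j$ is the $j$-th center of Lloyd's algorithm.*

When no cluster becomes empty, this is a simple observation about the proof of Park et al., which uses only that the labels are distinct. Our choice of $\ell_j$ deals with empty clusters. The token of a discarded center becomes a copy of a surviving center. The convex term $1/(5j)$ ensures that it never copies a mixture of two. The proof is in Appendix B.

The model has $12(d+1)^2$ matrix entries whatever the value of $k$.

## 3 Understanding Why the Extra Dimension Is Necessary

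Our lower bounds hold already on very easy tasks. Put $\Delta=\frac15\min_{j\ne j'}\|c_j-c_{j'}\|$. Call a task *separated* if every point is at distance less than $\Delta$ from some center, and every center has such a point. After one iteration, each point is closer than $2\Delta$ to its own center and farther than $3\Delta$ from the others. So a separated task is tie-free, never has an empty cluster, and satisfies $\mathcal C^{(t)}=\mathcal C^{(1)}$ for all $t\ge1$.

We begin with the setting of Park et al., in which the first layer must perform the first iteration.

**Theorem 3.1 (One layer, generic inputs).** *Let $k\ge2$, $n\ge2d+k+3$, $D\le d$ and $\gamma\in(0,\infty]$. Fix $k$ distinct centers, and fix any tokens in $\mathbb R^D$ to represent them. Embed the points by an affine map, apply one layer of Definition 2.2 with any $\Theta$, and apply a common affine map $\mathbb R^D\to\mathbb R^d$ to the center tokens. Then there is a set of matrices $X$ of positive Lebesgue measure on which the task is separated and the set of outputs differs from $\mathcal C^{(1)}$.*

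In particular, the layer fails on tasks with pairwise distinct points, even if its weights are chosen knowing $n$ and the centers.

A deeper model could move information between tokens, or use nonlinear maps to pack a point and its label into $d$ coordinates. The following class allows both.

**Definition 3.1 (General transformer).** A *token map* is a finite composition of coordinatewise ReLUs and maps that are analytic on a whole Euclidean space. Its intermediate dimensions are unrestricted. For fixed $d$ and $k$, a *general transformer* of embedding size $D$ has the following parts, none of which depends on $n$.

1. *Embedding.* One token map $\mathbb R^d\to\mathbb R^D$ embeds all the points. Each center has its own such map.
2. *Heads.* There are $L$ sublayers, each with its own finite set of heads. A head uses as keys either all point tokens or all center tokens. It has an analytic score $s:\mathbb R^D\times\mathbb R^D\to\mathbb R$, a token map $v$, and an inverse temperature $\gamma\in[0,\infty]$. On a query $z$, it averages $v(z')$ over the keys $z'$ with weights proportional to $e^{\gamma s(z,z')}$. If $\gamma=\infty$ the head is *hard*, and it averages uniformly over the keys of maximum score.
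3. *Updates.* A sublayer replaces each token $z$ by $F(z,o)\in\mathbb R^D$, where $o$ lists the head outputs on the query $z$ and $F$ is a token map. Within a sublayer the point tokens share one $F$, and each center token has its own.
4. *Readout.* A token map of the concatenated center tokens produces $k$ outputs in $\mathbb R^d$.

A layer of Definition 2.2 consists of two such sublayers. The class also covers dot-product attention, residual ReLU or GELU feed-forward blocks, and layer normalization with a positive stabilizing constant.

**Theorem 3.2 (Any depth).** *Let $k\ge2$ and $D\le d$. For every general transformer with embedding size $D$ and $L$ sublayers, there is a separated task with at most $2k(3d+1)^L$ distinct points on which no output equals the mean of the first cluster.*

Together with Theorem 2.1, this determines the optimal size.

**Corollary 3.3.** *Let $d\ge1$, $k\ge2$ and $t\ge1$. The least embedding size of a general transformer that outputs $\mathcal C^{(t)}$ on all tie-free tasks is $d+1$.*

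The idea behind both lower bounds is as follows. To average over exactly one cluster, a head must give several tokens the same score while giving another token a smaller one. A tie that persists under perturbation of the input is an equation satisfied by the hidden state, so it removes a degree of freedom. When $D=d+1$, every token has one to spare. When $D=d$, nearly all of them are needed to remember the points.

The difficulty is that the output has only $kd$ coordinates, so it is not obvious that a deep model must remember the points. We force it to do so by varying their multiplicities. Appendix C gives the common tools, and Appendices D and E give the two proofs.

## 4 Approximating Lloyd's Algorithm with No Extra Dimension

Approximate ties cost no degrees of freedom, and this changes the answer. Say that an iteration has *margin* $\delta$ if, for every point, the squared distance to each other center exceeds the squared distance to its own center by at least $\delta$.

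**Theorem 4.1.** *Let $R\ge1$, $\delta,\varepsilon\in(0,1]$, $\gamma\in(0,\infty)$ and $n\ge1$. There are parameters $\Theta$ with $D=d$, all multiples of the identity, with the following property. Consider any task with at most $n$ points, whose points and centers have norm at most $R$, and whose first iteration has margin $\delta$ and no empty cluster. Then one layer of Definition 2.2, applied directly to $(X,C)$, returns every center within distance $\varepsilon$ of its Lloyd update. For fixed $\gamma$, the weights are bounded by a polynomial in $d$, $R$, $1/\delta$, $1/\varepsilon$ and $\log n$.*

The layer adds a large multiple of the nearest center to each point. This pulls the clusters apart without changing their shapes. A wide attention kernel is then nearly constant on one cluster and negligible on the rest.

Size $d$ is optimal for approximation with an affine readout. If $D<d$, all outputs lie in a proper affine subspace, whereas cluster means range over an open set.

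Park et al. run their trained models for several steps by supplying the original points again at each step. Under that protocol our errors do not accumulate.

**Corollary 4.2.** *Suppose a task has at most $n$ points, all its points and centers have norm at most $R-1$, and every Lloyd iteration has margin $2\delta$ and no empty cluster. Let $\varepsilon\le\delta/(8R)$. Apply the layer of Theorem 4.1 repeatedly to the original points and the current centers. Then, for every $t$, the centers after $t$ applications are within $\varepsilon$ of those after $t$ Lloyd iterations.*

Both statements are proved in Appendix F.

## 5 Discussion

The closest works are Clarkson et al. (2026) and Park et al. (2026). The division of work in Theorem 2.1, where cross-attention writes a new value and self-attention erases the old one, is due to the former. Matching labels by distance is due to the latter. Retrieving a token by a scalar index is a familiar device in transformer constructions (Yang et al., 2025).

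On the approximate side, He et al. (2025) simulate Lloyd's algorithm with softmax transformers, and Chen et al. (2025) simulate EM for Gaussian mixtures. Felix Arredondo et al. (2026) bound the distance between soft and hard $k$-means updates under a margin. The point of Theorem 4.1 is that it uses a single layer and no auxiliary coordinate. Its use of large shifts to mark tokens resembles the selective shifts of Yun et al. (2020).

Lower bounds on embedding size are often derived from communication complexity and assume bounded precision (Sanford et al., 2023). Ours count real dimensions. In this they are closer to results on the minimum width of feed-forward networks (Hanin and Sellke, 2017), where one extra coordinate is also decisive, although there for universal approximation. Fixing a few inputs at each layer in order to control hard attention goes back to Hahn (2020). In Appendix E we fix the relative multiplicities of a few points, and a rank bound limits how many must be fixed.

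**Conclusion.** Exact execution of Lloyd's algorithm takes one coordinate beyond the data, however many clusters there are. A single softmax layer approximates an iteration with none. On bounded tasks with a margin and no empty cluster, a trained model of size $d$ that falls short of a Lloyd iteration is therefore not limited by the expressivity of its architecture.

# Appendix

## A Limitations

- All results concern expressivity over the reals. We prove nothing about training.
- Theorem 2.1 excludes ties between distinct centers, as does the proof of Park et al.
- Theorem 3.2 uses repeated points, and it bounds the number of distinct points but not their multiplicities. For pairwise distinct points we prove only the one-layer bound of Theorem 3.1.
- Definition 3.1 excludes positional encodings of the points, heads that attend jointly to points and centers, and token maps with singularities, such as division.
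- The weights in Theorem 4.1 grow polynomially in $1/\varepsilon$. We do not know whether this is necessary when $D=d$.

## B Scalar Labels Can Emulate Lloyd's Iteration

We first check that almost every task is tie-free. A tie in the first iteration is a zero of $\|x_i-c_j\|^2-\|x_i-c_{j'}\|^2$ for some $j\ne j'$. A later tie is a zero of

$$\|x_i-\operatorname{avg}_Ax\|^2-\|x_i-\operatorname{avg}_Bx\|^2$$

for some disjoint nonempty $A,B\subseteq[n]$. These finitely many polynomials are nonzero. For the second kind, we may assume $i\notin B$, place the points of $B$ at a unit vector, and place the others at the origin. Hence their zero sets have measure zero.

Below, an *interval* is a nonempty set of consecutive integers in $[k]$, and $\ell(I)=\operatorname{avg}_I\ell$. The labels are increasing, so disjoint intervals have different values of $\ell(I)$.

**Lemma B.1.** *Let $\mathcal I$ be a nonempty family of disjoint intervals. For each $j\in[k]$, exactly one $I\in\mathcal I$ minimizes $|\ell_j-\ell(I)|$. For each $I\in\mathcal I$, the set $J_I$ of indices $j$ with minimizer $I$ is an interval, and in particular is nonempty.*

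*Proof.* Let $\phi(u)=1/(5u)$. Write $\ell(I)=m_I+\phi_I$, where $m_I\in\frac12\mathbb Z$ is the midpoint of $I$ and $\phi_I=\operatorname{avg}_I\phi\in(0,\frac15]$.

A tie between $I\ne I'$ would give $2\ell_j=\ell(I)+\ell(I')$, that is,

$$2j-m_I-m_{I'}=\phi_I+\phi_{I'}-2\phi(j).$$

The left side lies in $\frac12\mathbb Z$ and the right side has absolute value less than $\frac25$, so both vanish. But $m_I\ne m_{I'}$, so strict convexity gives

$$\phi_I+\phi_{I'}\ge\phi(m_I)+\phi(m_{I'})>2\phi(j),$$

a contradiction.

Given $I$, choose $j\in I$ with $|j-m_I|\le\frac12$. Then $|\ell_j-\ell(I)|<\frac7{10}$. Every other $I'\in\mathcal I$ has $|j-m_{I'}|\ge1$, and so $|\ell_j-\ell(I')|>\frac45$. Thus $j\in J_I$. Finally, $J_I$ consists of consecutive integers, because nearest-neighbor cells on the line are convex and the labels are increasing. ∎

*Proof of Theorem 2.1.* Let $P=\operatorname{diag}(1,\dots,1,0)$ and $P'=\operatorname{diag}(0,\dots,0,1)$. Use the following parameters.

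| $\mu$ | $Q_\mu=K_\mu$ | $V_\mu$ |
|---|---|---|
| 1 | $P$ | $P'$ |
| 2 | $P'$ | $-P'$ |
| 3 | $P'$ | $P$ |
| 4 | $P'$ | $-P$ |

We show by induction that after $t$ layers:

- point token $i$ is $(x_i,y_i)$ for some scalar $y_i$;
- $[k]$ is partitioned into intervals $I_c$, one for each $c\in\mathcal C^{(t)}$, and center token $j$ is $(c,\ell_j)$ for $j\in I_c$.

This holds for $t=0$, with singleton intervals. Assume it holds for $t$.

*Point tokens.* Let $c$ be the unique element of $\mathcal C^{(t)}$ nearest to $x_i$. Head 1 selects exactly the tokens in $I_c$ and returns $(0,\ell(I_c))$. Head 2 selects the point tokens whose last coordinate is $y_i$ and returns $(0,-y_i)$. The new token is therefore $(x_i,\ell(I_c))$.

*Center tokens.* Let $\mathcal I$ consist of the intervals $I_c$ whose cluster is nonempty. By Lemma B.1, the intervals $J_I$ for $I\in\mathcal I$ partition $[k]$. For $j\in J_{I_c}$, head 3 selects exactly the points in the cluster of $c$. It returns $(c^+,0)$, where $c^+$ is their mean. Head 4 selects only token $j$ and cancels its first $d$ coordinates. The new token is $(c^+,\ell_j)$.

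The means $c^+$ are distinct, since they lie in the open Voronoi cells of different centers. They form $\mathcal C^{(t+1)}$, and setting $I_{c^+}=J_{I_c}$ completes the induction.

As long as no cluster is empty, $\mathcal I$ consists of all the singletons and $J_{\{j\}}=\{j\}$. This gives the last claim. ∎

## C Persistent Ties Cost Dimensions

We use the identity theorem: an analytic function on a connected open set that vanishes on a ball vanishes everywhere.

**Lemma C.1.** *Let $\Omega$ be a connected open set and $B\subseteq\Omega$ a ball.*

*(a) Given finitely many analytic functions on $B$, there is a ball in $B$ on which each has constant sign in $\{-,0,+\}$.*

*(b) Let $\Phi_1,\dots,\Phi_k,\Psi:\Omega\to\mathbb R^d$ be analytic. If $\Psi\in\{\Phi_1,\dots,\Phi_k\}$ at every point of a dense subset of $B$, then $\Phi_j=\Psi$ on $\Omega$ for some $j$.*

*Proof.* (a) Take the functions in turn. If one is not identically zero on the current ball, pass to a ball on which it does not vanish.

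(b) By continuity, $\prod_j\|\Phi_j-\Psi\|^2=0$ on $B$. By (a), one factor vanishes on a ball, and hence on $\Omega$. ∎

**Freezing.** Suppose the inputs of a transformer range over a ball. Go through its operations in the order in which they are computed. At each ReLU, apply Lemma C.1(a) to its input. At each hard head, apply it to the score differences for each query. On the smaller ball, the ReLU acts as the identity or as zero, and the head averages over a fixed *selection set* for each query. Their outputs are therefore analytic there, and the process can continue.

It ends with a ball on which all these choices are constant. The *frozen network* makes the same choices on all inputs. It is analytic everywhere, and it agrees with the transformer on the final ball.

**Lemma C.2.** *Let $M$ be a nonempty smooth submanifold of $(\mathbb R^D)^N$, with coordinates $(z_1,\dots,z_N)$. For $u=1,\dots,m$, let $s_u:\mathbb R^D\times\mathbb R^D\to\mathbb R$ be analytic and let $(q_u,g_u,g'_u)\in[N]^3$. Suppose that:*

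1. *$g_u\notin\{q_u,g'_u\}$, and $g_u$ occurs in no earlier triple;*
2. *at every point of $M$, we have $s_u(z_{q_u},z_{g_u})=s_u(z_{q_u},z_{g'_u})$, and the function $s_u(z_{q_u},\cdot)$ is not constant.*

*Then $m\le DN-\dim M$.*

*Proof.* Take $u=1,\dots,m$ in turn. Let $\partial^\alpha s_u$ denote a partial derivative in the second argument. A nonconstant analytic function has a nonzero derivative of positive order at every point. So there is a multi-index $\alpha$ with $|\alpha|\ge1$ such that $\partial^\alpha s_u(z_{q_u},z_{g_u})$ is not identically zero on $M$. Choose one of least order, and replace $M$ by the relatively open subset on which this derivative is nonzero.

If $|\alpha|=1$, put

$$f_u=s_u(z_{q_u},z_{g_u})-s_u(z_{q_u},z_{g'_u}).$$

Otherwise, obtain $\alpha'$ by lowering one positive entry of $\alpha$ by one, and put $f_u=\partial^{\alpha'}s_u(z_{q_u},z_{g_u})$. In both cases $f_u$ vanishes on $M$ and depends only on the blocks $q_u,g_u,g'_u$. Its gradient in block $g_u$ is nonzero on $M$.

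At a point of the final $M$, the gradients $\nabla f_1,\dots,\nabla f_m$ are normal to $M$. In block $g_u$, the gradient $\nabla f_u$ is nonzero and all earlier gradients are zero. They are therefore linearly independent, and $m$ is at most the codimension of $M$. ∎

## D One Layer Cannot Do without the Extra Dimension

*Proof of Theorem 3.1.* Let $S=[2d+3]$. Assign the indices in $S$ to cluster 1. Assign the remaining indices, of which there are at least $k$, to clusters $2,\dots,k$ so that none is empty. Let $O$ be the open set of those $X$ for which the task is separated with this assignment. Suppose, for a contradiction, that the set of outputs is $\mathcal C^{(1)}$ for almost every $X\in O$.

If $\gamma<\infty$, the outputs are analytic in $X$. By Lemma C.1(b), one of them equals $\operatorname{avg}_Sx$ for all $X$. This is impossible, since every output is invariant under permutations of the points.

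Let $\gamma=\infty$, and freeze the layer on a ball $B\subseteq O$. Write the embedded points as $z_i=Ex_i+e$, and let $W$ be the linear part of the readout. The initial center tokens are fixed, so heads 1 and 4 return constants. The updated point tokens are

$$\tilde z_i=z_i+V_2\operatorname{avg}_{T_i}z+\text{const},$$

where $T_i$ is the selection set of head 2 for query $i$. By Lemma C.1(b), each cluster mean is identically equal to one of the frozen outputs. Take the output that gives cluster 1. Let $\bar c$ be its initial center token and $T$ its selection set in head 3. Then

$$WV_3\operatorname{avg}_T\tilde z+\text{const}=\operatorname{avg}_Sx .\tag{1}$$

Translating all points by the same vector in (1) gives $WV_3(I+V_2)E=I_d$. Hence $D=d$, and both $E$ and $I+V_2$ are invertible. In particular, $z=(z_1,\dots,z_n)$ ranges over an open set as $X$ ranges over $B$.

If $K_3=0$, every center selects all the points, so all outputs have the same linear part. The means of clusters 1 and 2 do not. Hence $K_3\neq0$, and

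$$h(y)=\|Q_3\bar c-K_3y\|^2$$

is a nonconstant polynomial. Throughout $B$, the values $h(\tilde z_i)$ for $i\in T$ are equal to one another.

*Case 1: $K_2=0$.* Then $T_i=[n]$ for all $i$, and the affine map $z\mapsto\tilde z$ is invertible. Indeed, suppose $z_i+V_2\operatorname{avg}_{[n]}z=0$ for all $i$. Averaging over $i$ gives $\operatorname{avg}_{[n]}z=0$, and then $z=0$.

So $\tilde z$ ranges over an open set, and Lemma C.2 forces $|T|=1$. The left side of (1) then has the same derivative with respect to every $x_i$ with $i\notin T$. On the right side this derivative is $I_d/|S|$ for $i\in S$ and zero for $i\notin S$. Both $S$ and its complement have at least two elements, so this is a contradiction.

*Case 2: $K_2\ne0$.* Then each $T_i$ is a singleton $\{f(i)\}$. Otherwise it would contain distinct $a,a'$ with $a\ne i$. Varying $z_a$ alone would change the score of $a$ but not that of $a'$, and would break the tie. Thus

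$$\tilde z_i=z_i+V_2z_{f(i)}+\text{const}.$$

Consider the graph on $[n]$ with edges $\{i,f(i)\}$, and let $G$ be a connected component that meets $T$. Adding a small vector $y$ to all $z_i$ with $i\in G$ adds $(I+V_2)y$ to the corresponding $\tilde z_i$ and leaves the others fixed. If $T$ also had an element outside $G$, then $h$ would be constant on an open set. Hence $T\subseteq G$.

The component $G$ contains exactly one cycle of $f$, so some $i_0\in G$ lies on the forward orbit of every element of $G$. A solution of the equations $z_i+V_2z_{f(i)}=0$ for $i\in G$ is therefore determined by $z_{i_0}$. So the linear part of $(z_i)_{i\in G}\mapsto(\tilde z_i)_{i\in G}$ has a kernel of dimension at most $d$. As $X$ ranges over $B$, the tuple $(\tilde z_i)_{i\in G}$ ranges over a relatively open subset $M$ of an affine subspace of codimension at most $d$.

Fix $a\in T$. Apply Lemma C.2 to $M$, with the triples $(a,g,a)$ for $g\in T\setminus\{a\}$ and the score $s(y',y)=h(y)$. It gives $|T|\le d+1$. The left side of (1) depends only on the points indexed by $T\cup f(T)$, and there are at most $2d+2$ of them. The right side depends on $2d+3$ points, a contradiction. ∎

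## E Depth Cannot Replace the Extra Dimension

*Proof of Theorem 3.2.* Put $r=2k(3d+1)^L$ and $N=r+k$. Suppose that, on every separated task with at most $r$ distinct points, the mean of the first cluster is among the outputs.

**Step 1: Real multiplicities.** Take *sites* $p_1,\dots,p_r\in\mathbb R^d$, and write

$$\xi=(p_1,\dots,p_r,c_1,\dots,c_k)\in\mathbb R^{dN}.$$

Choose a ball $B_0$ of values of $\xi$ on which the task is separated, site $g$ belongs to cluster $g+1$ for $1\le g<k$, and the sites in $S=\{k,\dots,r\}$ belong to cluster 1. Note that $1\notin S$.

Repeat site $g$ exactly $w_g\ge1$ times. The copies of a site have equal tokens in every sublayer, so the state of the transformer is described by $N$ tokens. In a head over the point tokens, the unnormalized weight of site $g$ is multiplied by $w_g$.

This description defines the computation for all real $w\in(0,\infty)^r$, and it is unchanged when $w$ is rescaled. Hence, for $\xi\in B_0$ and every rational $w$, some output equals

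$$\Psi(\xi,w)=\frac{\sum_{g\in S}w_gp_g}{\sum_{g\in S}w_g}.$$

Freeze the computation, as in Appendix C, on a ball $B\subseteq B_0\times(0,\infty)^r$. In the frozen network, a head over the point tokens answers the query of token $q$ with

$$\frac{\sum_{g\in T}w_g\,e_g\,v(z_g)}{\sum_{g\in T}w_g\,e_g}.\tag{2}$$

For a hard head, $T$ is its selection set for this query and $e_g=1$. For any other head, we call $T=[r]$ its selection set, and $e_g=e^{\gamma s(z_q,z_g)}$. The vector $w$ enters the network only through (2).

The frozen network is analytic on the connected set $\Omega=\mathbb R^{dN}\times(0,\infty)^r$. By Lemma C.1(b), one of its outputs equals $\Psi$ on all of $\Omega$. From now on we consider only that output. Let $Z_t(\xi,w)\in(\mathbb R^D)^N$ be the frozen state after $t$ sublayers.

**Step 2: Extreme multiplicities.** Let $\pi$ be an ordering of the sites, and let $\pi(g)\in[r]$ be the position of $g$. Put $w^\pi_g(\tau)=\tau^{\pi(g)}$ for $\tau>0$.

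Substitute these weights in (2) and cancel the lowest power of $\tau$. The denominator is then positive for all $\tau\ge0$. So (2) and its derivatives with respect to the tokens extend continuously to $\tau=0$. At $\tau=0$, its value is $v(z_g)$, where $g$ is the first element of $T$ under $\pi$.

Define the *$\pi$-network* by replacing every expression (2) in the frozen network with this value. It is a composition of analytic maps. Let $Z_t^\pi(\xi)$ be its state after $t$ sublayers. By the chain rule, as $\tau\downarrow0$,

$$Z_t(\xi,w^\pi(\tau))\to Z^\pi_t(\xi),\qquad \partial_\xi Z_t(\xi,w^\pi(\tau))\to\partial_\xi Z_t^\pi(\xi)\tag{3}$$

for every $\xi$. Taking the same limit in $\Psi$ shows that

$$\text{the $\pi$-network outputs $p_g$, where $g$ is the first element of $S$ under $\pi$.}\tag{4}$$

We will find two orderings that start $S$ differently but give the same final state.

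**Step 3: The invariant.** For $t=0,\dots,L$ we construct a set $U_t\subseteq S$ of *free* sites, and an ordered list $H_t$ of the other sites in $\{2,\dots,r\}$. Call an ordering *$t$-admissible* if it consists of site 1, then the sites of $U_t$ in any order, and then $H_t$. We maintain two properties:

- **(i)** The function $Z_t^\pi$ is the same for all $t$-admissible $\pi$. We denote it by $Z_t^*$.
- **(ii)** The number $b_t=N-|U_t|$ is at most $(2k-1)(3d+1)^t$.

By the choice of $r$, property (ii) implies $|U_t|\ge2$.

For $t=0$, take $U_0=S$ and $H_0=(2,\dots,k-1)$, which is empty if $k=2$. The embedding does not involve $\pi$, and $b_0=2k-1$. Now assume (i) and (ii) for some $t<L$.

**Step 4: The state remembers every free site.** For $g\in U_t$, take a $t$-admissible $\pi$ that puts $g$ second. By (4), the part of the $\pi$-network after sublayer $t$ maps $Z_t^*(\xi)$ to $p_g$. Doing this for each $g$ shows that the whole tuple $(p_g)_{g\in U_t}$ is an analytic function of $Z_t^*(\xi)$. Therefore $\partial_\xi Z_t^*$ has rank at least $d|U_t|$ everywhere.

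Fix any $\xi$ and a nonzero minor of $\partial_\xi Z_t^*(\xi)$ of order $d|U_t|$. By (3), the same minor of $\partial_\xi Z_t$ is nonzero at some point of $\Omega$. This minor is analytic on $\Omega$, so it is nonzero at some $(\xi^*,w^*)\in B$.

Keep $w^*$ fixed. Near $\xi^*$, vary only the coordinates that index the columns of the minor. The restriction of $Z_t$ to these coordinates is an immersion. It maps a small neighborhood onto a smooth submanifold $M\subseteq(\mathbb R^D)^N$ with

$$\dim M=d|U_t|.$$

Every state in $M$ comes from a point of $B$. So, at every state in $M$, the selection sets of the hard heads in sublayer $t+1$ are the actual sets of maximizers.

**Step 5: Few free sites take part in ties.** Consider the selection sets of sublayer $t+1$, for all queries and all heads over the point tokens. A set $T$ with $1\notin T$ belongs to a hard head. Let $s$ be its score and $q$ its query token. On $M$, the sites of $T$ have equal scores and site 1 has a strictly smaller score. In particular, $s(z_q,\cdot)$ is not constant.

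Begin with all $N$ tokens unmarked, and repeat the following while possible:

1. Choose a selection set $T$ with $1\notin T$ that contains two distinct unmarked sites $g,g'\in U_t$. Let $q$ be its query token.
2. Name the two sites so that $g\ne q$, and record the triple $(q,g,g')$.
3. Mark $q$, $g$ and $g'$.

The recorded triples satisfy the hypotheses of Lemma C.2. Since $D\le d$, their number is at most

$$DN-d|U_t|\le d\,b_t .$$

Let $U_{t+1}$ consist of the unmarked sites of $U_t$. Form $H_{t+1}$ by placing the marked sites of $U_t$, in increasing order, in front of $H_t$. Then $b_{t+1}\le b_t+3d\,b_t$, which gives (ii).

Every $(t+1)$-admissible ordering is $t$-admissible, so all of them enter sublayer $t+1$ with the state $Z_t^*$. They also agree on the first element of every selection set $T$ considered above:

- If $1\in T$, the first element is site 1.
- Otherwise $T$ contains at most one site of $U_{t+1}$, because the marking has stopped. If it contains one, that site is first.
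- If it contains none, the first element is determined by $H_{t+1}$.

Nothing else in the sublayer depends on the ordering. This gives (i) and completes the induction.

**Step 6: The contradiction.** Choose distinct $g,g'\in U_L$, and two $L$-admissible orderings that put $g$ and $g'$ second, respectively. By (i), the two networks have the same final state, and hence the same output. By (4), their outputs are $p_g$ and $p_{g'}$, which are different functions of $\xi$. ∎

## F Softmax Attention Can Approximate Lloyd's Iteration without Labels

*Proof of Theorem 4.1.* No cluster is empty, so $k\le n$. Let $a(i)$ be the cluster of $x_i$, and put $\sigma=\delta/(4R)$. For $j\ne j'$ and a point $x$ in cluster $j$,

$$\delta\le\|x-c_{j'}\|^2-\|x-c_j\|^2=\langle c_j-c_{j'},\,2x-c_j-c_{j'}\rangle\le4R\|c_j-c_{j'}\|.$$

So the centers are at least $\sigma$ apart. Define

$$\eta=\frac{\varepsilon}{64R^3},\qquad \rho=\Big(\frac2\eta\ln\frac{16n}{\varepsilon\sqrt\eta}\Big)^{1/2},\qquad\lambda=\frac{2\rho}\sigma,\qquad\beta=\frac1{\sigma^2}\ln\frac{8Rn(1+\lambda)}{\varepsilon}.$$

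Note that $\rho\ge2R$ and $\sigma^2\le\delta$. Let $\kappa=(\sqrt d/\gamma)^{1/2}$, which cancels the scale factor in Definition 2.1. Take the following multiples of $I_d$, which satisfy the stated polynomial bound.

| $\mu$ | $Q_\mu$ | $K_\mu$ | $V_\mu$ |
|---|---|---|---|
| 1 | $\kappa\sqrt\beta$ | $\kappa\sqrt\beta$ | $\lambda$ |
| 2 | $0$ | $0$ | $0$ |
| 3 | $\kappa\lambda\sqrt\eta$ | $\kappa\sqrt\eta$ | $1$ |
| 4 | $\kappa\sqrt\beta$ | $\kappa\sqrt\beta$ | $-(1+\lambda)$ |

In heads 1 and 4, the centers other than the one nearest to the query have total weight at most $ne^{-\beta\sigma^2}$. Any two centers are within $2R$ of each other, and $2R(1+\lambda)ne^{-\beta\sigma^2}=\varepsilon/4$. So the updated point tokens are

$$\tilde x_i=x_i+\lambda c_{a(i)}+e_i,\qquad\|e_i\|\le\varepsilon/4 ,$$

and head 4 returns $-(1+\lambda)c_j+e'_j$ on the query $c_j$, with $\|e'_j\|\le\varepsilon/4$.

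Fix $j$, let $S$ index its cluster, and put $v_i=\tilde x_i-\lambda c_j$. The $j$-th output is

$$\sum_i\omega_iv_i+e'_j,\qquad\text{where }\omega_i\propto e^{-\eta\|v_i\|^2}\text{ and }\sum_i\omega_i=1 .$$

*Points in the cluster.* For $i\in S$ we have $v_i=x_i+e_i$, so $\|v_i\|\le2R$. The unnormalized weight of $i$ lies in $[e^{-\theta},1]$, where $\theta=4\eta R^2=\varepsilon/(16R)$. Let $\hat\omega$ be $\omega$ renormalized to $S$, and put $\hat v=\sum_{i\in S}\hat\omega_iv_i$. Then

$$\sum_{i\in S}\Big|\hat\omega_i-\frac1{|S|}\Big|\le e^\theta-1\le2\theta ,$$

and hence

$$\|\hat v-\operatorname{avg}_Sx\|\le2\theta R+\frac\varepsilon4=\frac{3\varepsilon}8 .$$

*Points outside the cluster.* For $i\notin S$ we have

$$\|v_i\|\ge\lambda\sigma-2R\ge\rho\ge2R\ge\|\hat v\|.$$

Since $S$ is nonempty, $\omega_i\le e^\theta e^{-\eta\|v_i\|^2}\le2e^{-\eta\|v_i\|^2}$. Using $ue^{-u^2/2}\le1$, we obtain

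$$\Big\|\sum_i\omega_iv_i-\hat v\Big\|\le\sum_{i\notin S}\omega_i\|v_i-\hat v\|\le4\sum_{i\notin S}\|v_i\|e^{-\eta\|v_i\|^2}\le\frac{4n}{\sqrt\eta}e^{-\eta\rho^2/2}=\frac\varepsilon4 .$$

Adding $\|e'_j\|$, the total error is at most $\frac38\varepsilon+\frac14\varepsilon+\frac14\varepsilon<\varepsilon$. ∎

*Proof of Corollary 4.2.* We use induction on $t$. The claim is trivial for $t=0$. The centers of Lloyd's algorithm have norm at most $R-1$, so centers within $\varepsilon$ of them have norm at most $R$. Replacing the former by the latter changes each squared distance to a point by at most $4R\varepsilon\le\delta/2$.

The approximate centers therefore induce the same assignment as the exact ones, with margin at least $\delta$. A Lloyd update depends only on the points and the assignment. By Theorem 4.1, the next application of the layer returns centers within $\varepsilon$ of the next exact iterate. ∎
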